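# Closing Rates of Piecewise Polynomial Funnels and the Cost of LMI Copositivity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A funnel is a time-varying invariant ellipsoid around a nominal trajectory. When its shape matrix is interpolated between time nodes, finitely many linear matrix inequalities (LMIs) can certify invariance at all times. This paper determines how many nodes are needed to make the exit of such a funnel small.

We consider smooth disturbance-free systems in triangular form with $\nu$ levels and full-rank couplings. These include all controllable linear time-invariant (LTI) systems with controllability index $\nu$. For bounded states and inputs, a small fixed entry, freely placed nodes, and pieces of degree $d<2\nu$, the least number of subintervals that gives exit radius $\varepsilon$ is
$$\frac{\log\log(1/\varepsilon)}{\log\frac{2\nu}{2\nu-d}}+O(1).$$
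The least degree that closes the funnel to a point is $2\nu$. For LTI systems, certifying the funnel and its bounds coefficient by coefficient lowers the order $\frac{2\nu}{2\nu-d}$ to $(\frac{2\nu}{2\nu-1})^d$.

We also treat a double integrator in moving coordinates, with unit steps and linear pieces. There the best asymptotic contraction per step is $1+\sqrt2$. Both LMI copositivity conditions of Kim and Açıkmeşe are limited to the factor $2$, whereas exact copositivity attains at least $3/\sqrt2$.

## 1. Introduction

Funnels describe the deviations from a nominal trajectory that a feedback law can contain. They are chained in motion planning by fitting the exit of one into the entry of the next [2, 3], and they bound terminal errors in powered descent guidance [4]. Both uses call for a small exit.

Funnels have been computed by sum-of-squares programming [2, 3, 6] and from differential linear matrix inequalities (DLMIs) [4, 5]. Piecewise linear solutions of DLMIs are studied in [7]. Kim and Açıkmeşe [1] interpolate the decision variables and system matrices by a first-order hold (FOH). They reduce the DLMI on each subinterval to a matrix copositivity condition and give two LMI conditions that imply it. Since their funnel is invariant between the nodes, the interpolation itself restricts how fast it can shrink. We ask what this restriction is, and how much more is lost through the LMI conditions. To our knowledge, neither question has been studied.

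Without interpolation there is no obstacle to a zero exit. Korobov's controllability function [8, 9] and Zhou's bounded time-varying feedback [10] shrink ellipsoids to a point in finite time. For a chain of $\nu$ integrators, the underlying dilation is a matrix polynomial of degree $2\nu$. Our construction starts from this dilation, and the difficulty is to work below its degree. Accuracy limits under a budget on the gain are given in [11]. Here the gain is free, and the limit comes from the input bound and the degree.

On the side of certificates, positivity of a univariate matrix polynomial has an exact semidefinite description [12]. Harris and Parrilo [13] give conditions that lie between this description and the test on Bernstein coefficients. Those results concern one polynomial on one interval. They do not show whether the conservatism of a test accumulates along a funnel.

The main contribution is a node count that is sharp up to an additive constant for disturbance-free triangular systems with a small entry (Theorem 1). Its lower bound holds for every feedback law, and linear feedback attains it. We then give the corresponding count for coefficientwise certificates of LTI systems (Theorem 2). Finally, an example with a rotating input direction shows that both conditions of [1] can give an exit exponentially larger than the one allowed by exact copositivity (Theorem 3).

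### 1.1. Notation

As in [1], $X\succeq0$ means that $X$ is symmetric and positive semidefinite (PSD). We write $\langle X,Z\rangle=\operatorname{trace}(XZ)$ and $\mathcal E_Q=\{Q^{1/2}z:\|z\|\le1\}$. The stacking of two vectors is $(a,b)$, and $\mathbf 1=(1,1)$.

A mesh is $t_0<\dots<t_N=t_f$, with $h_k=t_{k+1}-t_k$ and $T=t_f-t_0$. On $[t_k,t_{k+1}]$ we put $\sigma_1=(t_{k+1}-t)/h_k$ and $\sigma_2=1-\sigma_1$. The letters $c,C$ denote positive constants that may change between lines. They never depend on the mesh, on $N$, or on the entry and exit radii.

## 2. Closing of funnel

### 2.1. Nonlinear systems

Split the state as $x=(x_1,\dots,x_\nu)$, write $x_0=u$, and consider
$$\dot x_j=f_j(t,x_{j-1},x_j,\dots,x_\nu),\qquad j=1,\dots,\nu.\tag{1}$$
Let $(\bar x,\bar u)$ be a nominal trajectory with $\bar u$ continuous, and put $\eta=x-\bar x$ and $\xi=u-\bar u$. Fix $R>0$. Throughout Sections 2 and 3 we assume that:

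- $f$ is smooth on a neighborhood of the tube $\|\eta\|\le R$, $\|\xi\|\le R$;
- each $\partial f_j/\partial x_{j-1}$ has full row rank along the nominal trajectory.

**Example 1.** A controllable LTI system takes the form (1) in staircase coordinates, with $\nu$ its controllability index. Away from the Euler-angle singularity, the rocket in [1, Section 4.2] has this form with $\nu=2$. Here $x_1$ collects the linear and angular velocities, and $x_2$ the position and attitude.

### 2.2. Funnels and node count

A *funnel of degree $d\ge1$* is a continuous symmetric matrix function $Q(t)$ that is positive definite for $t<t_f$ and polynomial of degree at most $d$ on each subinterval. It is *admissible* if:

- $\|Q(t)\|\le R^2$ for all $t$;
- from every $t$ and every $\eta\in\mathcal E_{Q(t)}$, some measurable input with $\|\xi\|\le R$ keeps the deviation in the funnel until $t_f$.

Its *entry radius* is $\lambda_{\min}(Q(t_0))^{1/2}$, and its *exit radius* is $\|Q(t_f)\|^{1/2}$. For fixed $r>0$, let $N_d(\varepsilon)$ be the least $N$ for which some mesh carries an admissible funnel of degree $d$ with entry radius at least $r$ and exit radius at most $\varepsilon$.

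The value of $R$ affects only constants. The balls can therefore be replaced by bounded polytopes containing the nominal trajectory in their interiors. Also, a funnel that is invariant for all bounded disturbances is invariant for the zero disturbance, so our lower bounds apply to it.

### 2.3. Differential linear matrix inequality

For $G=[B\ \ A]$ and $J=[0\ \ I]$, define
$$X=\begin{bmatrix}U&Y\\Y^\top&Q\end{bmatrix},\qquad L_G(X)=GXJ^\top+JXG^\top,\qquad \mathcal R_G(X)=L_G(X)-J\dot XJ^\top.$$
Then $\mathcal R_G(X)\preceq0$ reads $AQ+BY+QA^\top+Y^\top B^\top\preceq\dot Q$. This is the DLMI of [1] without uncertainty and disturbance blocks.

Let $X\succ0$, $\xi=YQ^{-1}\eta$ and $V=\eta^\top Q^{-1}\eta$. Since $(\xi,\eta)=XJ^\top Q^{-1}\eta$, along $\dot\eta=A\eta+B\xi$ we have
$$\|(\xi,\eta)\|^2\le\|X\|\,V,\qquad \dot V=\eta^\top Q^{-1}\mathcal R_G(X)Q^{-1}\eta.\tag{2}$$

Suppose that $G$ and $X$ are affine on $[t_k,t_{k+1}]$. For $i,j\in\{0,1\}$, put
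$$H_{ij}=\dot Q-L_{G(t_{k+i})}(X(t_{k+j})),\qquad M=\tfrac12(H_{01}+H_{10}).$$
The DLMI on this subinterval is the copositivity condition
$$\sigma_1^2H_{00}+2\sigma_1\sigma_2M+\sigma_2^2H_{11}\succeq0\quad\text{for all }\sigma_1,\sigma_2\ge0.\tag{C}$$
The sufficient conditions in [1, Lemmas 4 and 5] are, respectively,
$$H_{00}\succeq0,\quad H_{11}\succeq0,\quad M\succeq0,\tag{I}$$
$$\begin{bmatrix}H_{00}&\Gamma\\ \Gamma&H_{11}\end{bmatrix}\succeq0\quad\text{for some }\Gamma=\Gamma^\top\preceq M.\tag{II}$$
In (II), $M-\Gamma$ is the off-diagonal PSD slack of [1]. The diagonal slacks have been set to zero without loss of generality. We have (I) ⇒ (II) ⇒ (C).

### 2.4. A limit for every feedback law

For $d<2\nu$, define
$$\theta_d=\frac{2\nu}{2\nu-d}.$$
Let $g$ be a unit vector that selects one coordinate of $x_\nu$.

**Lemma 1.** *Let $d<2\nu$. An admissible funnel of degree $d$ with $N$ subintervals and entry radius at least $r$ has exit radius at least $(cr)^{\theta_d^N}$.*

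*Proof.* Let $\varepsilon\in(0,R]$ be any upper bound for the exit radius. Put
$$q(t)=g^\top Q(t)g,\qquad m_k=\max\Big\{\varepsilon^2,\ \max_{[t_k,t_f]}q\Big\}.$$
Then $m_0\ge r^2$, $m_N=\varepsilon^2$ and $m_k\le R^2$. We first show that
$$q(t_k-\tau)\le C(m_k+\tau^{2\nu}),\qquad 0\le\tau\le t_k-t_0.\tag{3}$$

At time $t_k-\tau$, start from a point of the funnel where $y=g^\top\eta$ equals $\sqrt{q(t_k-\tau)}$. Apply an input that keeps the deviation in the funnel. By (1), for $i<\nu$ we have $y^{(i)}=\psi_i(t,x)-\psi_i(t,\bar x)$, where $\psi_i$ is smooth and does not involve $u$. Hence $|y^{(i)}(t_f)|\le C\varepsilon$ for $i<\nu$, and $y^{(\nu-1)}$ is Lipschitz with constant $C$.

Extend $y$ beyond $t_f$ by its Taylor polynomial of degree $\nu-1$. The Lipschitz bound persists, and $|y|\le C\sqrt{m_k}$ on $[t_k,t_f+\nu T]$. The $\nu$th difference of $y$ on the points $t_k-\tau,t_k,\dots,t_k+(\nu-1)\tau$ has magnitude at most $C\tau^\nu$. Solving for $y(t_k-\tau)$ gives (3).

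Now take $\tau=m_k^{1/(2\nu)}$. If $\tau\ge h_{k-1}$, then (3) gives $m_{k-1}\le Cm_k$. Otherwise $0\le q\le Cm_k$ on $[t_k-\tau,t_k]$. Lagrange interpolation at $d+1$ equally spaced points of that interval then gives $q\le C(T/\tau)^dm_k$ on $[t_{k-1},t_k]$. In both cases,
$$m_{k-1}\le C_1m_k^{1/\theta_d},\tag{4}$$
where we may take $C_1\ge1$. With $C_2=C_1^{\theta_d/(\theta_d-1)}$, this reads $m_k/C_2\ge(m_{k-1}/C_2)^{\theta_d}$. Iteration yields $\varepsilon^2\ge(r^2/C_2)^{\theta_d^N}$. ∎

## 3. Funnel synthesis with few nodes

### 3.1. Dilated shapes

Partition $X$ into blocks $X^{ij}$, $0\le i,j\le\nu$, according to $(x_0,\dots,x_\nu)$. Partition $G$ in the same way, with rows $1\le i\le\nu$. Call $G$ *triangular* if $G^{ij}=0$ for $j<i-1$. Every Jacobian of (1) is triangular.

Let $G(t)$ be the nominal Jacobian, and let $\mathcal G_\delta(t)$ be the convex set of triangular matrices within distance $\delta$ of it. Define
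$$D_\tau=\operatorname{diag}(\tau^jI)_{j=0}^{\nu},\qquad \hat D_\tau=JD_\tau J^\top,\qquad W_\tau=\tau^{-1}\hat D_\tau^2 .$$
Direct multiplication gives
$$L_G(D_\tau\bar XD_\tau)=\tau^{-1}\hat D_\tau L_{G_\tau}(\bar X)\hat D_\tau,\qquad G_\tau^{ij}=\tau^{1-i+j}G^{ij}.\tag{5}$$
The next lemma is the usual dilation argument of finite-time stabilization [8–10].

**Lemma 2.** *There are $\delta>0$, $\tau_*\in(0,1]$, and matrices $I\preceq\bar X_t\preceq CI$ for $t\in[t_0,t_f]$, such that $S_t(\tau)=D_\tau\bar X_tD_\tau$ satisfies*
$$L_G(S_t(\tau))\preceq-W_\tau\quad\text{for all }0<\tau\le\tau_*,\ G\in\mathcal G_\delta(t).$$

*Proof.* Let $G^0(t)$ retain only the blocks $(j,j-1)$ of $G(t)$. These have full row rank, so $G^0(t)$ is a controllable pair. A stabilizing gain and a Lyapunov matrix, completed by a large block $U$ and scaled, give $\bar X\succeq I$ with $L_{G^0(t)}(\bar X)\preceq-3I$.

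By compactness, finitely many such matrices suffice to obtain $L_{G^0(t)}(\bar X_t)\preceq-2I$ for all $t$. For $G\in\mathcal G_\delta(t)$ and $\delta,\tau\le1$, we have $\|G_\tau-G^0(t)\|\le C(\delta+\tau)$. The claim follows from (5). ∎

### 3.2. Polynomial pieces

Fix $d\le2\nu$ and put $\ell=2\nu-d$. The family $S_t$ has degree $2\nu$. To lower the degree, we divide by the $\ell$th power of a shifted time-to-go and discard the negative powers. A constant shape absorbs the error.

**Lemma 3.** *Let $\bar t\in[t_0,t_f]$ and $0<s\le\tau_*$, and put $\rho=s+\bar t-t$. There is a matrix polynomial $Z(t)$ of degree at most $d$ with $Z(\bar t)=S_{\bar t}(s)$ such that, for $t\in[\bar t-1,\bar t]$ and $G\in\mathcal G_\delta(\bar t)$,*
$$0\prec Z\preceq CI,\qquad L_G(Z)\preceq0,\qquad \mathcal R_G(Z)\preceq-c\,(s/\rho)^\ell W_\rho.\tag{6}$$

*Proof.* Write $S=S_{\bar t}$ and note that $s\le\rho\le2$. For a constant $0<\kappa\le\tau_*/2$, define
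$$F(\rho)=(s/\rho)^\ell S(\kappa\rho),\qquad\text{so that}\qquad F^{ij}(\rho)=\kappa^{i+j}s^\ell\rho^{\,i+j-\ell}\bar X_{\bar t}^{ij}.$$
We have $0\prec F\preceq CI$ and $L_G(F)\preceq0$. Moreover, $d/dt=-d/d\rho$, the factor $(s/\rho)^\ell$ is nonincreasing in $\rho$, and $JS'(\tau)J^\top\preceq CW_\tau$. Lemma 2 therefore gives
$$\mathcal R_G(F)\preceq-(1-C\kappa)(s/\rho)^\ell W_{\kappa\rho}.$$
Fix $\kappa$ with $C\kappa\le1/2$. Since $W_{\kappa\rho}\succeq\kappa^{2\nu-1}W_\rho$, the function $F$ satisfies (6).

Define $\hat F^{ij}(\rho)=F^{ij}(\rho)-F^{ij}(s)$ if $i+j>\ell$, and $\hat F^{ij}=0$ otherwise. Then $\hat F$ is a polynomial of degree at most $d$, and $\hat F(s)=0$. Each block of $E=F-\hat F$ is either the constant $F^{ij}(s)$ or involves a nonpositive power of $\rho$. As $\rho\ge s$,
$$\|E^{ij}\|\le Cs^{i+j},\qquad\|\dot E^{ij}\|\le Cs^{i+j-1}.$$
Together with (5), these bounds imply
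$$\pm E\preceq CD_s^2,\qquad\pm L_G(E)\preceq CW_s,\qquad\pm\mathcal R_G(E)\preceq CW_s.$$

On the other hand, $S(s)\succeq D_s^2$ and $L_G(S(s))\preceq-W_s$. For a small constant $a>0$, the function $S(s)-aE$ is thus positive definite and bounded, and both $L_G$ and $\mathcal R_G$ of it are negative semidefinite. Hence
$$Z=S(s)+a\hat F=(S(s)-aE)+aF$$
has the required properties. ∎

### 3.3. Joining the pieces

**Lemma 4.** *There is $\bar h\in(0,1]$ with the following property. Suppose that a mesh satisfies*
$$2^{-k}h_*\le h_k\le\bar h,\qquad 0\le k<N,\tag{7}$$
*for some $h_*>0$. Then it carries an admissible funnel of degree $d$, invariant under linear feedback, with entry radius at least $ch_*^\nu$. The exit radius is at most $\exp(-\theta_d^N)$ if $d<2\nu$, and zero if $d=2\nu$.*

*Proof.* Choose $\bar h$ so that $\|G(t)-G(t')\|\le\delta/2$ whenever $|t-t'|\le2\bar h$. Take scales $\tau_*\ge s_0\ge\dots\ge s_N>0$, to be specified below. Let $Z_k$ be given by Lemma 3 for $(\bar t,s)=(t_k,s_k)$. Put $S_k=Z_k(t_k)$ and $Z_{N+1}=0$. On $[t_k,t_{k+1}]$, define
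$$X(t)=\sigma_1^dS_k+Z_{k+1}(t)+\sigma_2Z_{k+2}(t_{k+1}).\tag{8}$$
This function has degree at most $d$ and satisfies $0\prec X\preceq CI$. It is continuous, because both one-sided values at $t_k$ equal $S_k+Z_{k+1}(t_k)$.

*The DLMI.* Let $t,t'\in[t_k,t_{k+1}]$ and $G\in\mathcal G_{\delta/2}(t')$. Then Lemmas 2 and 3 apply to $G$ at every node used in (8). The third term of (8) has $\mathcal R_G\preceq0$, since $\sigma_2$ increases.

Put $v=t_{k+1}-t$ and $\rho=s_{k+1}+v$. As $JS_kJ^\top\preceq Cs_kW_{s_k}$, the first term satisfies
$$\mathcal R_G(\sigma_1^dS_k)\preceq h_k^{-d}v^{d-1}(C_0s_k-v)W_{s_k}.$$
The right side is negative semidefinite if $v\ge C_0s_k$. Otherwise $v\le\rho\le(C_0+1)s_k$, and its $j$th diagonal block is at most
$$C_0h_k^{-d}\rho^{d-1}s_k^{2j}\le Ch_k^{-d}s_k^{2\nu}\rho^{\,2j-1-\ell}.$$
By (6), the second term of (8) contributes at most $-c\,s_{k+1}^\ell\operatorname{diag}(\rho^{\,2j-1-\ell}I)$. Hence $\mathcal R_G(X)\preceq0$ provided that
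$$h_k^d\,s_{k+1}^{2\nu-d}\ge C_3\,s_k^{2\nu}.\tag{9}$$

*The scales.* If $d<2\nu$, take
$$s_k=\gamma h_*2^{-k}\exp(-\theta_d^k).\tag{10}$$
Then $s_k^{2\nu}/s_{k+1}^{\ell}=2^\ell\gamma^d(2^{-k}h_*)^d$. So (9) follows from (7) for a small constant $\gamma\le\tau_*$. We also have $Q(t_0)\succeq s_0^{2\nu}I$ and $\|Q(t_f)\|\le Cs_N^2$.

If $d=2\nu$, take $s_k=\gamma h_*2^{-k}$ for $k<N$. Condition (9) holds and does not involve $s_N$. As $s_N\to0$, the polynomials in (8) converge coefficientwise. The limit satisfies the DLMI and has $Q(t_f)=0$. It is positive definite for $t<t_f$ because of the term $\sigma_1^dS_k$.

*The nonlinear system.* Choose $R_0\le R$ so that the Jacobian of $f$ lies in $\mathcal G_{\delta/2}(t)$ whenever $\|(\xi,\eta)\|\le R_0$. Multiply $X$ by a small constant so that $\|X\|\le R_0^2/4$ and $\|Q(t_f)\|\le s_N^2$. Apply $\xi=YQ^{-1}\eta$.

While $V\le4$, the first relation in (2) gives $\|(\xi,\eta)\|\le R_0$. Then $\dot\eta=A\eta+B\xi$, where $[B\ \ A]\in\mathcal G_{\delta/2}(t)$ is the Jacobian averaged along the segment from the nominal point. The second relation in (2) gives $\dot V\le0$ away from the nodes. The funnel is therefore invariant and admissible. When $Q(t_f)=0$, invariance extends to $t_f$ by continuity. ∎

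### 3.4. The node count

**Theorem 1.** *Under the assumptions of Section 2.1, there is $r_0>0$ such that the following holds for each fixed $r\in(0,r_0]$.*

*(a) If $1\le d<2\nu$, no admissible funnel of degree $d$ has zero exit radius, and as $\varepsilon\to0$,*
$$N_d(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\log\frac{2\nu}{2\nu-d}}+O(1).$$

*(b) If $d\ge2\nu$, then $N_d(0)$ is finite.*

*Proof.* Lemma 1 excludes a zero exit in (a). It also gives $\log(1/\varepsilon)\le\theta_d^N\log(1/(cr))$, which is the lower bound on $N_d$.

For the upper bounds, put $h_*=\frac12\min\{\bar h,T\}$. For $N\ge2T/\bar h$, let $h_k=2^{-k}h_*+h'$, with $h'\in[0,T/N]$ chosen so that the steps sum to $T$. This mesh satisfies (7). Lemma 4 gives both claims with $r_0=ch_*^\nu$. ∎

For the undisturbed rocket of Example 1, the order $\theta_d$ is $4/3$ for the FOH, $2$ for quadratic pieces and $4$ for cubic pieces. Quartic pieces close the funnel.

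**Remark 1.** Uniform meshes also give doubly exponential closing. Fix $\zeta\in(0,1)$, put $h=T/N$, and take the largest integer $p$ with $2^ph\le\min\{\bar h,\zeta T/2\}$. For large $N$, merge the first subintervals into steps $2^ph,2^{p-1}h,\dots,h$. At least $(1-\zeta)N$ subintervals remain, and (7) holds with $h_*=\frac12\min\{\bar h,\zeta T/2\}$. Lemma 4 gives exit radius at most $\exp(-\theta_d^{(1-\zeta)N})$, with an entry radius bounded below independently of $N$.

**Remark 2.** In the proof of Lemma 4, the times $t$ and $t'$ are independent. For $d=1$, all four matrices $H_{ij}$ are therefore PSD. For a linear plant whose matrices are affine on each subinterval, the constructed funnel thus already passes (I). For a nonlinear plant, invariance was proved directly. We do not claim that the Lipschitz uncertainty model of [1] certifies it.

### 3.5. Coefficientwise conditions

Condition (I) has a natural extension to higher degree. Let the plant be LTI and write $L=L_G$. On a subinterval of length $h$, expand a continuous $X$ as
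$$X=\sum_{i=0}^d\binom di\sigma_1^{d-i}\sigma_2^iX_i .$$
Call the funnel *coefficientwise certified* if, on every subinterval, $0\prec X_i\preceq R^2I$ and the degree-$d$ Bernstein coefficients of $-\mathcal R_G(X)$ are PSD. The latter requirement is
$$hL(X_i)\preceq i(Q_i-Q_{i-1})+(d-i)(Q_{i+1}-Q_i),\qquad0\le i\le d.\tag{11}$$
By (2), such a funnel is admissible. Let $N_d^{\rm cw}(\varepsilon)$ be the node count within this class.

**Theorem 2.** *For a controllable LTI plant with index $\nu$, every $d\ge1$, and every sufficiently small fixed $r>0$,*
$$N_d^{\rm cw}(\varepsilon)=\frac{\log\log(1/\varepsilon)}{d\,\log\frac{2\nu}{2\nu-1}}+O(1).$$

*Proof.* Fix a subinterval and $1\le j\le d$. Put $\tilde X=\sum_{i\ge j}X_i$ and $\tilde q=g^\top\tilde Qg$. The right sides of (11) for $i\ge j$ sum to $j(Q_j-Q_{j-1})+(d+1)(Q_d-Q_j)$. Hence
$$Q_{j-1}\preceq(d+1)\tilde Q-hL(\tilde X).\tag{12}$$

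Run the plant on $[0,h]$ with the constant gain $\tilde Y\tilde Q^{-1}$, starting from $\eta(0)=\tilde Qg/\sqrt{\tilde q}$. By (12), $\eta^\top\tilde Q^{-1}\eta\le e^{d+1}$ on this interval. So $y=g^\top\eta$ satisfies $|y|\le C\sqrt{\tilde q}$. It also satisfies $|y^{(\nu)}|\le C$, by (1) and (2).

Taylor's formula and the equivalence of norms on polynomials give the Landau-type inequality
$$\tau|\dot y(0)|\le C\big(\max|y|+\tau^\nu\max|y^{(\nu)}|\big),\qquad0<\tau\le h.$$
Take $\tau=\min\{h,\tilde q^{1/(2\nu)}\}$. Since $g^\top L(\tilde X)g=2\sqrt{\tilde q}\,\dot y(0)$, inequality (12) yields
$$g^\top Q_{j-1}g\le C\tilde q\,h/\tau\le C\tilde q^{1/\theta_1}.$$
Number all the coefficients consecutively from $0$ to $dN$, and put $m_n=\max_{n'\ge n}g^\top Q_{n'}g$. We have shown that (4) holds with $\theta_1$ at each of the $dN$ steps. The lower bound follows as in Lemma 1.

For the upper bound, use the mesh of Theorem 1 and a single family $S$ from Lemma 2. Set $X_n=S(s_n)$, with $s_n=\gamma h_*2^{-n}\exp(-\theta_1^n)$ for $n\ge-1$. On subinterval $k$, the left side of (11) is at most $-h_kW_{s_n}$, and the right side is at least $-C\hat D_{s_{n-1}}^2$. It therefore suffices that $h_ks_n^{2j-1}\ge Cs_{n-1}^{2j}$ for $1\le j\le\nu$.

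The strongest of these requirements is the one for $j=\nu$. It holds for small $\gamma$, because $n\ge k$ gives
$$s_{n-1}^{2\nu}/s_n^{2\nu-1}=4^\nu\gamma h_*2^{-n}\le4^\nu\gamma h_k .$$
After scaling by a constant, the bounds on $X_n$ hold. The entry radius is then bounded below, and the exit radius is at most $\exp(-\theta_1^{dN})$. ∎

A coefficientwise certified piece of degree $d$ is thus worth $d$ linear pieces. For $2\le d<2\nu$, Bernoulli's inequality gives $\theta_1^d<\theta_d$, so the certificate strictly lowers the order.

## 4. Double integrator in moving coordinates

For an LTI plant with the FOH, conditions (I), (II) and (C) coincide, because the DLMI is affine in time. They separate when the input direction rotates.

### 4.1. Model

Write the double integrator $\ddot p=\xi$ in the coordinates $\eta=(p-t\dot p,\dot p)$ of its coasting line:
$$\dot\eta=b(t)\xi,\qquad b(t)=(-t,1),\qquad t_k=k,\quad 0\le k\le N.\tag{13}$$
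This system does not satisfy the assumptions of Section 2.1.

Consider a class of admissible funnels of degree one. Its *closing factor* is the supremum of the numbers $a$ such that the class contains, for every $N$, a funnel with entry radius bounded below independently of $N$ and exit radius $O(a^{-N})$. Let $\chi_{\rm all}$ be the factor of all admissible funnels of degree one. Let $\chi_{\rm I},\chi_{\rm II},\chi_{\rm C}$ be the factors when $Q$ and $Y$ are continuous FOH functions that satisfy (I), (II) or (C), with $YQ^{-1}Y^\top\le R^2$.

We work in the local frames
$$\Pi_k=\begin{bmatrix}1&k\\1&k+1\end{bmatrix}=\Lambda\Pi_{k+1},\qquad\Lambda=\begin{bmatrix}2&-1\\1&0\end{bmatrix}.$$
Put $\tilde Q_k=\Pi_kQ(k)\Pi_k^\top$ and $\tilde y_k=\Pi_kY(k)^\top$. Both $\Pi_k$ and its inverse have norm $O(k+1)$. After congruence by $\Pi_k$, the matrices on subinterval $k$ are
$$H_{ij}=\Delta-\beta_iy_j^\top-y_j\beta_i^\top,\qquad\Delta=\Lambda\tilde Q_{k+1}\Lambda^\top-\tilde Q_k,\tag{14}$$
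where $\beta_0=(0,1)$, $\beta_1=(-1,0)$, $y_0=\tilde y_k$ and $y_1=\Lambda\tilde y_{k+1}$. Put $\alpha=1+\sqrt2$, so that $\alpha^2=2\alpha+1$.

### 4.2. Limits on contraction

**Lemma 5.** *An admissible funnel of degree one for (13) with entry radius at least $r$ has exit radius $\varepsilon\ge cr\alpha^{-N}/N$. If it satisfies (II), then $\varepsilon\ge cr2^{-N}/N$.*

*Proof.* Fix $t\in(k,k+1)$ and put $z=(1,t)$. Start at the point of $\mathcal E_{Q(t)}$ that maximizes $z^\top\eta$. Since $z^\top b(t')=t-t'$, a bounded input changes $z^\top\eta$ by only $O((t'-t)^2)$ up to time $t'$. Invariance therefore forces $z^\top\dot Q(t)z\ge0$. Letting $t$ tend to the two nodes gives $\Delta^{11}\ge0$ and $\Delta^{22}\ge0$.

Let $a_k$ and $a_k'$ be the square roots of the diagonal entries of $\tilde Q_k$. By the triangle inequality,
$$a_k\le2a_{k+1}+a'_{k+1},\qquad a'_k\le a_{k+1}.$$
Hence
$$\alpha a_k+a'_k\le\alpha(\alpha a_{k+1}+a'_{k+1}).\tag{15}$$
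Since $a_0\ge r$ and $a_N,a'_N\le CN\varepsilon$, the first claim follows.

*A potential for (II).* Evaluate the quadratic form of the block matrix in (II) at $(-1,1,-6,12)$, and add $34$ times its value at $(1,0,0,1)$. The result is
$$\langle P_0,H_{00}\rangle+\langle P_M,\Gamma\rangle+\langle P_1,H_{11}\rangle\ge0,$$
where
$$P_0=\begin{bmatrix}35&-1\\-1&1\end{bmatrix},\quad P_M=\begin{bmatrix}12&16\\16&24\end{bmatrix},\quad P_1=\begin{bmatrix}36&-72\\-72&178\end{bmatrix}.$$
As $P_M\succ0$, we may replace $\Gamma$ by $M$. With $P=P_0+P_M+P_1$, we compute
$$2P_0\beta_0+P_M\beta_1=-14\cdot\mathbf 1,\qquad\Lambda^\top(2P_1\beta_1+P_M\beta_0)=56\cdot\mathbf 1,$$
$$P=\begin{bmatrix}83&-57\\-57&203\end{bmatrix},\qquad4P-\Lambda^\top P\Lambda=\begin{bmatrix}25&-119\\-119&729\end{bmatrix}\succ0.$$
Substituting (14) shows that
$$\Phi_k\le4\Phi_{k+1},\qquad\text{where }\Phi_k=\langle P,\tilde Q_k\rangle-14\cdot\mathbf 1^\top\tilde y_k.\tag{16}$$

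*The first subinterval.* Evaluating $H_{11}\succeq0$ at $z=(1,-3)$ gives
$$z^\top\tilde Q_0z\le\mathbf 1^\top\tilde Q_1\mathbf 1-2\cdot\mathbf 1^\top\tilde y_1 .$$
Since $P\succeq7\cdot\mathbf 1\mathbf 1^\top$, it follows that $\Phi_1\ge7z^\top\tilde Q_0z\ge91r^2$.

*The last subinterval.* We claim that (II) implies
$$\|y_0\|+\|y_1\|\le C\|\Delta\|.\tag{17}$$
The triples $(\Delta,y_0,y_1)$ satisfying (II) form a cone. It is closed, because $\|\Gamma\|^2\le\|H_{00}\|\|H_{11}\|$. By compactness, it suffices to show that $\Delta=0$ forces $y_0=y_1=0$.

If $\Delta=0$, then $H_{ii}\succeq0$ gives $y_i=-\kappa_i\beta_i$ with $\kappa_i\ge0$. The first row and the second column of $\Gamma$ must then vanish, so $\Gamma=0$ by symmetry. Thus
$$M=\tfrac12(\kappa_0+\kappa_1)(\beta_0\beta_1^\top+\beta_1\beta_0^\top)\succeq0,$$
which forces $\kappa_0=\kappa_1=0$. This proves (17).

By (15), $\|\tilde Q_{N-1}\|\le C\|\tilde Q_N\|$. Then (17) gives $\Phi_N\le C\|\tilde Q_N\|\le CN^2\varepsilon^2$. With (16), we obtain $91r^2\le C4^NN^2\varepsilon^2$. ∎

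Inequality (17) explains the loss. Condition (II) limits the feedback variable even when no input constraint is imposed.

### 4.3. Attainable contraction

**Lemma 6.** *For (13), we have $\chi_{\rm I}\ge\sqrt3$, $\chi_{\rm C}\ge3/\sqrt2$ and $\chi_{\rm all}\ge\alpha$.*

*Proof.* Take $\tilde Q_k=\lambda^k(vv^\top+\mu I)$ with $0<\lambda<1$. We verify strict inequalities for $k=0$ and $\mu=0$. They persist for small $\mu>0$, and on subinterval $k$ they are merely multiplied by $\lambda^k$.

In each case below, $YQ^{-1}Y^\top=O(\lambda^k)$ and $\|Q\|=O((k+1)^2\lambda^k)$ on subinterval $k$. A scaling independent of $N$ therefore makes the funnel admissible, and the closing factor is at least $\lambda^{-1/2}$.

*Condition (I).* Take $v=(1,0)$, $\tilde y_k=\lambda^k(0,-3/2)$ and $\lambda>1/3$. The matrices $H_{00},H_{11},M$ have positive diagonals. Their determinants are
$$11\lambda-3,\qquad\lambda(3\lambda-1),\qquad\tfrac1{16}(3\lambda-1)(13\lambda+9),$$
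which are all positive. Let $\lambda\downarrow1/3$.

*Condition (C).* Take $v=(4,-1)$, $\tilde y_k=\lambda^k(0,-135)$ and $\lambda=2/9$. For $\sigma_1+\sigma_2=1$, put $\omega=\sigma_1\sigma_2\in[0,1/4]$. The matrix in (C) is
$$\begin{bmatrix}2+60\sigma_2^2&12-165\omega\\12-165\omega&\frac{23}9+270\sigma_1^2\end{bmatrix}.$$
Its determinant equals
$$\tfrac{46}9+396\sigma_1^2+\tfrac{28}3\sigma_2^2+\omega(3672-11025\omega)>0.$$

*All funnels.* Take $v=(\alpha,-1)$ and $\lambda>\alpha^{-2}$. Since $\Lambda v=\alpha\cdot(\alpha,1)$, every entry of $\Delta$ is positive. In the local frame the input direction is $\beta=(-\sigma_2,\sigma_1)$, and the quadratic form of $\Delta$ is positive at its normal $(\sigma_1,\sigma_2)$.

By Finsler's lemma [14] and compactness, $\Delta+2\kappa\beta\beta^\top\succ0$ on the whole subinterval for some $\kappa$. Hence the DLMI holds with $Y(t)=-\kappa\lambda^kb(t)^\top$ on $[k,k+1)$. This $Y$ jumps at the nodes, which admissibility allows. Let $\lambda\downarrow\alpha^{-2}$. ∎

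**Theorem 3.** *For the system and mesh (13),*
$$\sqrt3\le\chi_{\rm I}\le\chi_{\rm II}\le2<\frac3{\sqrt2}\le\chi_{\rm C}\le\chi_{\rm all}=1+\sqrt2.$$

*Proof.* Combine Lemmas 5 and 6 with the implications (I) ⇒ (II) ⇒ (C). ∎

For a small fixed entry, the best exit radius under either LMI condition thus exceeds the best one under (C) by a factor of at least $cN^{-2}(9/8)^{N/2}$.

**Remark 3.** The loss relative to (C) can be removed without enlarging the LMIs. By the matrix Markov–Lukács theorem [12], a real symmetric quadratic matrix polynomial that is PSD on $[0,1]$ equals $F(t)^\top F(t)+t(1-t)\Omega$, with $F$ affine and $\Omega\succeq0$. Thus (C) is equivalent to
$$\begin{bmatrix}H_{00}&\Gamma\\\Gamma^\top&H_{11}\end{bmatrix}\succeq0,\qquad\Gamma+\Gamma^\top\preceq2M,$$
where $\Gamma$ need not be symmetric. This equivalence is classical. Theorem 3 shows that omitting the skew-symmetric part of $\Gamma$ can cost an exponential factor.

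**Remark 4.** For an LTI plant, the proof of Lemma 4 allows $\bar h=1$, and its constants do not depend on the horizon. In the coordinates $(p,\dot p)$, the same double integrator on the same mesh therefore reaches exit radius $\exp(-(4/3)^N)$ from a small fixed entry, already under (I). The coordinates in which the funnel is interpolated decide between exponential and doubly exponential closing.

## 5. Conclusion

This paper determines how many nodes an invariant ellipsoidal funnel needs to reach a small exit. For disturbance-free triangular systems with bounded inputs and a small entry, pieces of degree $d<2\nu$ close with order exactly $2\nu/(2\nu-d)$, and degree $2\nu$ closes completely. Coefficientwise certificates lower this order for LTI plants when $d\ge2$. In an example with a rotating input direction, both LMI conditions of [1] lose an exponential factor that one skew-symmetric variable per subinterval recovers.

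The exact values of $\chi_{\rm I}$, $\chi_{\rm II}$ and $\chi_{\rm C}$ remain open. So do the node counts under persistent disturbances and for general systems outside the form (1).

## References

[1] T. Kim, B. Açıkmeşe, Funnel synthesis via LMI copositivity conditions for nonlinear systems, arXiv:2402.15629.

[2] M. M. Tobenkin, I. R. Manchester, R. Tedrake, Invariant funnels around trajectories using sum-of-squares programming, IFAC Proceedings Volumes 44 (1) (2011) 9218–9223.

[3] A. Majumdar, R. Tedrake, Funnel libraries for real-time robust feedback motion planning, International Journal of Robotics Research 36 (8) (2017) 947–982.

[4] T. Reynolds, D. Malyuta, M. Mesbahi, B. Açıkmeşe, J. M. Carson, Funnel synthesis for the 6-DoF powered descent guidance problem, AIAA SciTech Forum, 2021, paper 0504.

[5] T. Kim, P. Elango, T. P. Reynolds, B. Açıkmeşe, M. Mesbahi, Optimization-based constrained funnel synthesis for systems with Lipschitz nonlinearities via numerical optimal control, IEEE Control Systems Letters 7 (2023) 2875–2880.

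[6] M. K. M. Jaffar, Computing invariant reachable sets through sum-of-squares programming, arXiv:2611.04325.

[7] A. I. Malikov, D. I. Dubakina, Numerical methods for solving optimization problems with differential linear matrix inequalities, Russian Mathematics 64 (2020) 64–74.

[8] V. I. Korobov, A general approach to the solution of the bounded control synthesis problem in a controllability problem, Matematicheskii Sbornik 109 (1979) 582–606.

[9] A. Ovseevich, A local feedback control bringing a linear system to equilibrium, Journal of Optimization Theory and Applications 165 (2015) 532–544.

[10] B. Zhou, Finite-time stabilization of linear systems by bounded linear time-varying feedback, Automatica 113 (2020) 108760.

[11] O. F. Abdel Aal, J. Chen, J. Viola, Y. Chen, Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs, arXiv:2610.17484.

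[12] H. Dette, W. J. Studden, Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$, Linear Algebra and its Applications 345 (2002) 169–193.

[13] M. T. Harris, P. A. Parrilo, Improved nonnegativity testing in the Bernstein basis via geometric means, arXiv:2309.10675.

[14] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, Linear Matrix Inequalities in System and Control Theory, SIAM, 1994.
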